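# Smooth Methods of Multipliers for Tame Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris showed that, for box constraints, a Bregman function with infinite curvature in the right places makes the subproblems of the method of multipliers differentiable. We prove that this can be done, to any finite order, for every maximal monotone operator $T$ on $\mathbb R^n$ that is tame, meaning semialgebraic or, more generally, definable in an o-minimal structure. Given $r$, there is a strongly convex $C^1$ function $h$ on all of $\mathbb R^n$ such that $(\nabla h+cT)^{-1}(w)$ is $C^r$ jointly in $c>0$ and $w$. No nondegeneracy is assumed, and $T$ need not be a subdifferential. For inclusions formed from a $C^r$ monotone mapping and a tame operator, we obtain a proximal method of multipliers with $C^r$ subproblems that converges whenever a primal-dual solution exists. With bounded penalty parameters and a positive relative tolerance, it eventually needs one Newton step per multiplier update. Tameness cannot be omitted: for a generic compact convex constraint set in dimension at least two, no Bregman function makes the dual resolvent $C^1$. The construction of $h$ is an existence proof, and we make no claim about its cost.

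## 1 Introduction

Let $F:\mathbb R^l\to\mathbb R^l$ be smooth and monotone, let $M$ be an $n\times l$ matrix, and let $B$ be a maximal monotone operator on $\mathbb R^n$. We study the problem of finding $x$ with

$$0\in F(x)+M^\top B(Mx).\tag{1}$$

If $M=I$ and $B$ is the normal cone operator $N_{\mathcal C}$ of a closed convex set, (1) is a variational inequality. If $\mathcal C$ is a box, it is a complementarity problem. With $T=B^{-1}$, the primal-dual formulation of (1) in the framework of [10] is

$$F(x)+M^\top y=0,\qquad Mx\in T(y).\tag{2}$$

A Bregman method of multipliers replaces $B(Mx)$, at iteration $k$, by $R(c_k,\nabla h(y^k)+c_kMx)$. Here $h$ is a convex *kernel*, $c_k$ is a penalty parameter, and

$$R(c,w)=(\nabla h+cT)^{-1}(w).\tag{3}$$

The classical kernel $\frac12\|y\|^2$ [21] generally makes $R$ only Lipschitz in $w$. Eckstein and Ferris [10], following [9, 14], observed that for a box one can round the corners of $T$ by giving $h$ infinite curvature on the coordinate hyperplanes. The subproblems are then differentiable and the penalty parameter may stay bounded. Because $h$ is differentiable everywhere, their primal-dual method converges on every solvable monotone problem.

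Their argument inverts $T$ one coordinate at a time. We ask which other operators allow a method with these properties.

Other smooth multiplier methods use a description of the constraints by smooth inequalities [1, 25], a particular cone [6], or a kernel whose gradient is unbounded at the boundary of the multiplier domain; see [17] for a recent general treatment. Kernels of the last kind keep the resolvent away from that boundary, but optimal multipliers usually lie on it. The whole-sequence convergence theorem of [17], for example, assumes an interior solution. The classical resolvent is known to be smooth locally, under partial smoothness and nondegeneracy [5]. To our knowledge, no earlier result gives a globally $C^1$ resolvent, with an everywhere differentiable kernel, for general semialgebraic convex constraints.

We prove that every tame maximal monotone operator has, for each finite $r$, a kernel that makes (3) of class $C^r$. The kernel is strongly convex and $C^1$ on $\mathbb R^n$, and its gradient can be made uniformly close to the identity. It does not depend on $F$, $M$, or $c$. The theorem covers normal cones to semialgebraic convex sets and to exponential and power cones, subdifferentials of tame convex functions, and tame operators that are not subdifferentials.

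The closest geometric results are those of Ohmoto and Shiota [18] and Pawłucki [19], who make a continuous semialgebraic or tame map smooth by composing it with a homeomorphism. In our problem the only permitted change is to add the gradient of one convex function, and it must work for every $c$. Convex operations can themselves destroy higher derivatives, as the examples of Kiselman and Boman [13, 3] show.

Section 2 collects estimates for tame sets. Section 3 constructs the kernel by removing singularities one dimension at a time. Section 4 applies it to (2) and shows that the usual linear convergence estimate survives for almost every perturbation of the data. Section 5 shows that tameness cannot be dropped and that semialgebraic kernels cannot in general give $r=\infty$.

## 2 Some Estimates for Tame Sets

Fix an o-minimal structure on the real field, and call its sets and maps *tame*. The reader may take this to mean semialgebraic. We identify operators with their graphs, and use the following standard facts [7, 8].

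- First-order definitions preserve tameness.
- A tame set has a finite partition into $C^m$ cells on which given tame maps are $C^m$.
- A tame family of nonempty sets has a tame selection.
- The frontier $\overline X\setminus X$ of a nonempty tame set has smaller dimension than $X$.

For a closed set $Z$, put $d_Z(y)=\min\{1,\operatorname{dist}(y,Z)\}$, with $d_\emptyset=1$. Cubes are parallel to the axes. Constants $C$ may change from line to line and depend on the fixed data, but not on the point considered. We write $\alpha\lesssim\beta$ for $\alpha\le C\beta$, and $\alpha\asymp\beta$ when this holds in both directions.

### 2.1 Cubes and Leaves

The first proposition is a form of the derivative estimates in [12, 16].

**Proposition 1.** *Let $j,m\ge1$.*

*(a) For tame $\mu:\mathbb R^j\to[0,\infty]$, there is a closed tame set $E$ with empty interior such that each $t\notin E$ is a vertex of a cube of side $d_E(t)/(2\sqrt j)$ on which $\mu\ge\mu(t)$.*

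*(b) For a tame family of maps $f_\lambda$ on subsets of $\mathbb R^j$, there is a constant $C$ with the following property. Every cube $Q\subset\operatorname{dom}f_\lambda$ of side $\rho$ contains a ball of radius $\rho/C$ on which each component $f$ of $f_\lambda$ is $C^m$ and*
$$\|\nabla^kf\|\le C\rho^{-k}\operatorname{osc}_Qf,\qquad 1\le k\le m.$$

*Proof.* (a) Take a cell decomposition such that, on each open cell, $\mu$ is either identically infinite or $C^1$ with partial derivatives of constant sign. Let $E$ be the complement of the open cells. Starting from $t$, move in the coordinate directions in which $\mu$ does not decrease.

(b) By enlarging the family, we may assume that $Q$ is the unit cube. Let $E_\lambda\subset Q$ consist of the points having no neighborhood on which $f_\lambda$ is $C^{m+1}$ with all partial derivatives up to that order of constant sign. These sets form a tame family and have empty interior.

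There is $s>0$ such that each $E_\lambda$ misses some subcube of side $s$. Otherwise we could select $\lambda(s)$ tamely so that $E_{\lambda(s)}$ meets every such subcube. The set $\{(t,s):0<s<1,\ t\in E_{\lambda(s)}\}$ would have dimension at most $j$, yet its frontier would contain $Q\times\{0\}$.

On a subcube missing $E_\lambda$, each partial derivative of order at most $m$ is monotone in each variable. If a function $\varphi$ of one variable has monotone derivative on $[t-a,t+a]$, then $|\varphi'(t)|\le\operatorname{osc}\varphi/a$. Apply this $m$ times on shrinking concentric cubes. $\square$

Let $\pi:X\to\mathbb R^j$ and a vector-valued map $f$ on $X$ be tame. A *leaf* of order $m$ and radius $\rho$ through $p\in X$ consists of a polynomial map $\phi$ of degree less than $m$ and points $p(t)\in\pi^{-1}(t)$, for $\|t-t_0\|\le\rho$, where $t_0=\pi(p)$. We require $p(t_0)=p$ and

$$\|\nabla^k\phi(t_0)\|\le\rho^{-k}\quad(1\le k<m),\qquad \|f(p(t))-\phi(t)\|\le(\|t-t_0\|/\rho)^m.\tag{4}$$

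No continuity of $p(t)$ is required, so the existence of a leaf is a tame condition on $(p,\rho)$. A leaf restricts to a leaf of any smaller radius.

The next proof selects a worst point in each fiber, a device from the parametrization arguments of [12, 20].

**Proposition 2.** *Given $\pi$, $f$ and $m\ge2$, there are a constant $C$ and a closed tame set $E\subset\mathbb R^j$ with empty interior such that every $p$ with $\pi(p)\notin E$ has a leaf of order $m$ and radius*
$$\frac{d_E(\pi(p))}{C(1+\|f(p)\|)^3}.$$

*Proof.* First suppose that $f$ is bounded. Let $\mu(t)$ be the supremum of the numbers $1/\rho$ for which some point of $\pi^{-1}(t)$ has no leaf of radius $\rho$, with $\sup\emptyset=0$. Take $E$ from Proposition 1(a). Whenever possible, select a point $p_\rho(t)\in\pi^{-1}(t)$ with no leaf of radius $2\rho$, tamely in $(t,\rho)$.

Suppose $p$ has no leaf of radius $\rho$, and $\delta=d_E(\pi(p))>0$. Then $\mu\ge1/\rho$ on a cube of side $\delta/(2\sqrt j)$, so $p_\rho$ is defined on that cube. Apply Proposition 1(b) to $f\circ p_\rho$. By Taylor's theorem, some $p_\rho(t)$ has a leaf of radius $\delta/C$. Hence $2\rho>\delta/C$, which proves the bounded case.

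In general, apply the bounded case to $\hat f=f/\sqrt{1+\|f\|^2}$, and put $\Lambda=1+\|f(p)\|$. Within distance $\Lambda^{-2}/4$ of $\hat f(p)$, the inverse transformation $u\mapsto u/\sqrt{1-\|u\|^2}$ has $k$th derivative at most $C\Lambda^{2k+1}\le C\Lambda^{3k}$. Compose it with the polynomial of the leaf and truncate at degree $m-1$. $\square$

### 2.2 Sheets and Cutoff Functions

The following statement is a variant of results on regular stratifications and regularized distances [11, 15, 16].

**Proposition 3.** *Let $Z\subset\mathbb R^n$ be closed and tame, of dimension $j$ with $0\le j<n$, and let $m\ge2$. Then $Z$ is the union of a closed tame set $Z_1$ of smaller dimension and finitely many* sheets *$S_i$ whose frontiers lie in $Z_1$. In permuted coordinates $y=(t,z)\in\mathbb R^j\times\mathbb R^{n-j}$, the sheet $S_i$ is the graph of a tame $C^m$ map $\theta_i$ with bounded gradient on an open set $U_i$.*

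*Write $d_1=d_{Z_1}$ and $e_i(y)=z-\theta_i(t)$. There are tame $C^m$ functions $\chi_i:\mathbb R^n\setminus Z_1\to[0,1]$, vanishing outside the tubes*
$$\{y\notin Z_1:t\in U_i,\ \|e_i(y)\|\le d_1(y)/2\},$$
*and a constant $\kappa_1>0$, such that:*

*(i) For $1\le k\le m$, one has $\|\nabla^k\chi_i\|\lesssim d_1^{-k}$ and $\|\nabla^ke_i\|\lesssim d_1^{1-k}$ on the tube.*

*(ii) If $\operatorname{dist}(y,S_i)<\kappa_1d_1(y)$, then $\|e_i(y)\|\asymp\operatorname{dist}(y,S_i)$, and $\chi_i=1$ on the ball of radius $\kappa_1d_1(y)$ about $y$.*

*Proof.* Partition the $j$-dimensional smooth part of $Z$ according to which coordinate projection has the largest Jacobian on the tangent space. Decompose each part into cells with those coordinates first. The cells of dimension $j$ are graphs with bounded gradient.

If $j\ge1$, apply Proposition 2 to $\nabla\theta_i$ and remove the exceptional set from $U_i$. Then
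$$\|\nabla^k\theta_i\|\lesssim\delta_i^{1-k},\qquad \delta_i=d_{\mathbb R^j\setminus U_i}.$$
Let $Z_1$ be the closure of the union of the frontiers and the rest of $Z$. A segment from $t$ to a nearest point outside $U_i$ lifts to a path of comparable length ending in $Z_1$. Thus $d_1(t,\theta_i(t))\lesssim\delta_i(t)$, and $d_1(y)\lesssim\delta_i(t)$ on the tube. This gives the bounds on $e_i$ and shows that the tube is closed in $\mathbb R^n\setminus Z_1$.

We construct the cutoffs by induction on $j$, together with a tame $C^m$ function $\varrho_Z\asymp d_Z$ off $Z$ satisfying $\|\nabla^k\varrho_Z\|\lesssim d_Z^{1-k}$. For the empty set, take a constant. Let $\varrho\le d_1/2$ be such a function for $Z_1$. Choose a semialgebraic $C^m$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Set
$$\chi_i=\chi(\|e_i\|^2/\varrho^2),\qquad \frac1{\varrho_Z}=\frac1\varrho+\sum_i\frac{\chi_i}{\|e_i\|},$$
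extending each term indexed by $i$ by zero outside its tube. The chain rule gives (i). Statement (ii) follows because $\theta_i$ is uniformly Lipschitz on balls contained in $U_i$, and $\delta_i\gtrsim d_1$ on $S_i$. Finally, (i), (ii), and $\|e_i\|\ge d_Z$ give the required properties of $\varrho_Z$. $\square$

## 3 Smoothing the Resolvent of a Tame Operator

Let $T$ be tame and maximal monotone on $\mathbb R^n$. For a $C^1$ function $g$, put
$$G(g)=\{(c,y,\xi):c>0,\ \xi\in cT(y)+\nabla g(y)\},\qquad \omega=c+c^{-1}+\|\xi\|.$$
We seek a $g$ for which $G(g)$ is a smooth manifold and which becomes convex after adding a quadratic. The facts about monotone operators used below are in [23, Chapter 12].

### 3.1 The Inductive Framework

Call $G$ *$(m,L)$-regular at $p$ at scale $\lambda$* if, in the variables $(c,y/\lambda,\xi)$, it is near $p$ an embedded $C^m$ manifold of dimension $n+1$, with a parametrization $\gamma$ centered at $p$ such that
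$$\|\nabla^k\gamma(0)\|\le L\quad(1\le k\le m),\qquad \|\nabla\gamma(0)v\|\ge\|v\|/L.$$
The chain rule and the inverse function theorem give two rules in these variables. The powers in them depend only on $m$.

**R1.** A local $C^m$ diffeomorphism whose derivatives and inverse Jacobian are bounded by $L$ preserves regularity, with $L$ replaced by a constant times a power of $L$.

**R2.** Suppose a fixed linear map onto $\mathbb R^{n+1}$, restricted to the tangent space, has an inverse bounded by $L$. Then it is a chart of $G$, and the derivatives of the inverse chart up to order $m$ are bounded by a constant times a power of $L$.

Let $\varepsilon\le1/2$ be the reciprocal of a positive integer. A tame $C^1$ function $g$ and a closed tame set $Z$ form an *admissible pair of order $(m,N)$* if:

**H1.** $\nabla g$ is bounded and Hölder continuous with exponent $\varepsilon$.

**H2.** $\nabla^2g\succeq-Cd_Z^{\varepsilon-1}I$ on a dense open tame subset of $\mathbb R^n\setminus Z$ on which $g$ is $C^2$.

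**H3.** At every point with $y\notin Z$, the set $G(g)$ is $(m,C(\omega d_Z(y)^{-\varepsilon})^N)$-regular at scale $d_Z(y)$.

Constants $C$ may depend on $T$ and $\varepsilon$. It is essential that the exponents $N$ will depend on neither.

**Proposition 4.** *For each $m\ge2$, there is an admissible pair $(0,Z)$ of order $(m,6m+1)$ with $\dim Z<n$.*

*Proof.* A monotone operator is single-valued almost everywhere in the interior of its domain. Hence, off a closed tame set $Z$ of dimension less than $n$, the operator $T$ is locally either empty or a $C^m$ function. Apply Proposition 2 to this function with order $m+1$, and add the exceptional set to $Z$. We obtain
$$\|\nabla^kT(y)\|\lesssim(1+\|T(y)\|)^{3k}d_Z(y)^{-k},\qquad 1\le k\le m.$$
Since $\|T(y)\|\le\omega^2$, parametrizing $G(0)$ by $c$ and the scaled $y$ proves H3. $\square$

Through Section 3.4, fix an admissible pair $(g,Z)$ of order $(m,N)$, with $m\ge2$ and $0\le j=\dim Z<n$. We will lower the dimension of $Z$ at the cost of one derivative.

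Apply Proposition 3 with order $m+1$, and put
$$d=d_Z,\qquad \psi_i=\chi_i\|e_i\|^{1+\varepsilon},\qquad \psi=\sum_i\psi_i,$$
with $\psi_i=0$ outside its tube. On the tube, $\|e_i\|\asymp d_{Z_1\cup S_i}$. Differentiation therefore gives, off $Z_1\cup S_i$,

$$\|\nabla^k\psi_i\|\lesssim d_{Z_1\cup S_i}^{\,1+\varepsilon-k}\qquad(0\le k\le m+1),\tag{5}$$

$$\nabla^2\psi_i\succeq\varepsilon\chi_i\|e_i\|^{\varepsilon-1}\nabla e_i^\top\nabla e_i-Cd_1^{\varepsilon-1}I.\tag{6}$$

By (5), $\psi_i$ is $C^1$ and satisfies H1. For the Hölder bound, use $k=2$ when $\|y-y'\|\le d_{Z_1\cup S_i}(y)/2$, and $k=1$ otherwise.

The new function will be
$$g'=g+(K+1)\psi$$
for a large constant $K$. The new set $Z'$ starts as $Z_1$. When Proposition 1(a) or 2 produces an exceptional set $E\subset\mathbb R^j$ for a sheet, we *discard* $E$ by adding $\{(t,\theta_i(t)):t\in E\cap U_i\}$ to $Z'$.

This happens three times per sheet, with data that do not depend on $Z'$. We may therefore regard $Z'$ as fixed from the outset. It is closed and tame, and has dimension less than $j$. With $\Delta=d_{Z'}$, lifting a segment as in Proposition 3 gives, for every discarded $E$,

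$$d\le\Delta\le d_1,\qquad \Delta(y)\lesssim\|e_i(y)\|+d_E(t)\quad(t\in U_i).\tag{7}$$

If $j=0$, all $t$-components below are absent, nothing is discarded, and the leaf through a point is that point alone.

### 3.2 Restoring Convexity

The term $\psi$ supplies positive curvature only across the sheets. The next result shows that this is enough.

**Proposition 5.** *For a sufficiently large $K$, one has $\nabla^2(g+K\psi)\succeq-C\Delta^{\varepsilon-1}I$ on a dense open tame set.*

*Proof.* Work on the open set in H2. Let $H=\nabla^2(g+K\psi)$ and $\lambda(y)=\max\{0,-\lambda_{\min}(H(y))\}$. By H2 and (6), $\lambda\lesssim d^{\varepsilon-1}$.

Let $W_i$ consist of the points with $d(y)=\operatorname{dist}(y,S_i)<\kappa_2d_1(y)$, where $\kappa_2\le\kappa_1$ is a small constant. Outside these sets we have $d\ge\kappa_2d_1$, and the assertion holds. On $W_i$, we have $\|e_i\|\asymp d$, and vectors $v$ with zero $t$-component satisfy
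$$\langle Hv,v\rangle\ge\big(K\varepsilon\|e_i\|^{\varepsilon-1}-Cd^{\varepsilon-1}-CKd_1^{\varepsilon-1}\big)\|v\|^2,$$
with $C$ independent of $K$ and $\kappa_2$. Fix $\kappa_2$ small and then $K$ large so that the right side is nonnegative. This completes the proof if $j=0$.

For $j\ge1$, let $\mu(t)$ be the supremum of $\lambda$ over the points of $W_i$ above $t$, or zero if there are none. Apply Proposition 1(a) and discard $E$. Fix $t\notin E$, and let $Q$ be the corresponding cube, of side $\rho\asymp d_E(t)$.

Suppose $\mu(t)>\Lambda\ge\rho^{\varepsilon-1}$. Select points $y_\Lambda(t')\in W_i$ above $t'$ with $\lambda(y_\Lambda(t'))>\Lambda$, tamely in $(t',\Lambda)$. This selection is defined throughout $Q$, so $Q\subset U_i$. The bound $\lambda\lesssim d^{\varepsilon-1}$ gives $\|e_i(y_\Lambda)\|\lesssim\rho$. Consequently $y_\Lambda$ has oscillation $\lesssim\rho$ on $Q$, and $\nabla(g+K\psi)\circ y_\Lambda$ has oscillation $\lesssim\rho^\varepsilon$.

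By Proposition 1(b), at some point of $Q$ the matrix $J=\nabla y_\Lambda$ satisfies
$$\|J\|\lesssim1,\qquad \|HJ\|\lesssim\rho^{\varepsilon-1}.$$
For any $v=(\dot t,\dot z)$, the vector $v-J\dot t$ has zero $t$-component. Hence
$$0\le\langle H(v-J\dot t),v-J\dot t\rangle\le\langle Hv,v\rangle+C\rho^{\varepsilon-1}\|v\|^2.$$
It follows that $\Lambda\lesssim\rho^{\varepsilon-1}$, and so $\mu(t)\lesssim d_E(t)^{\varepsilon-1}$. On $W_i$ we now have $\lambda\lesssim\max\{d,d_E(t)\}^{\varepsilon-1}$, and (7) finishes the proof. $\square$

By (6), the same Hessian bound holds for $g'$ and each $g'-\psi_i$. Thus $(g',Z')$ satisfies H1 and H2.

Almost every line meets the complement of a dense open tame set in finitely many points, so we may integrate these bounds. There is therefore a constant $A$ such that, for $y_0\notin Z'$, both $g'$ and $g'-\psi_i$ become convex on the ball $\|y-y_0\|\le\Delta(y_0)/2$ after adding $\frac A2\Delta(y_0)^{\varepsilon-1}\|y\|^2$.

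Write $G'=G(g')$. By monotonicity of $T$, any points $(c,y,\xi),(c,\bar y,\bar\xi)\in G'$ over this ball satisfy

$$\langle\xi-\bar\xi,y-\bar y\rangle\ge\max\{0,\langle\nabla\psi_i(y)-\nabla\psi_i(\bar y),y-\bar y\rangle\}-A\Delta(y_0)^{\varepsilon-1}\|y-\bar y\|^2.\tag{8}$$

### 3.3 Regularity Along the Sheets

Say that $y$ is *near $S_i$* if $d(y)=\operatorname{dist}(y,S_i)<\kappa\Delta(y)$, where $\kappa$ is a sufficiently small constant. Every point with $d<\kappa\Delta$ is near some sheet. For such a point, Proposition 3(ii) applies, and (7) gives $d_E(t)\gtrsim\Delta(y)$ for each discarded $E$. When the sheet is fixed, we drop its index from $e$ and $\theta$, and split $\xi=(a,b)$ in the same way as $y=(t,z)$.

For each sheet, apply Proposition 2 with order $m$ to

$$X=\{(y,x)\in T:t\in U_i\},\qquad \pi=t,\qquad f=(x,\nabla g'(y),\hat e),\tag{9}$$

where $\hat e=\|e\|^{\varepsilon-1}e$, with $\hat e=0$ when $e=0$. Discard the exceptional set. If $\xi=cx+\nabla g'(y)$ and $y$ is near $S_i$, then $\|f\|\lesssim\omega^2$. Thus $(y,x)$ has a leaf $(\bar y(t),\bar x(t))$ of radius $\gtrsim\Delta(y)/\omega^6$. For every $c>0$ this leaf gives points

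$$(c,\bar y(t),\bar\xi(c,t))\in G',\qquad \bar\xi(c,t)=c\bar x(t)+\nabla g'(\bar y(t)).\tag{10}$$

We first enlarge the scale in H3 from $d$ to $\Delta$, leaving $d$ in the bound.

**Proposition 6.** *There is $N_1=N_1(n,m,N)$ such that, at each point with $y\notin Z$, the set $G'$ is $(m,C(\omega d^{-\varepsilon})^{N_1})$-regular at scale $\Delta$.*

*Proof.* Fix the point $p$, and evaluate $d,\Delta,\omega$ there. In this proof, $L$ denotes a constant times a power of $\omega d^{-\varepsilon}$. The power depends only on $n,m,N$ and may increase from line to line.

The set $G'$ is the image of $G(g)$ under the shear $\xi\mapsto\xi+(K+1)\nabla\psi(y)$. By (5) and R1, it is $(m,L)$-regular at scale $d$. If $d\ge\kappa\Delta$, we are done. Assume that $y$ is near $S_i$.

*Step 1: $(c,t,b)$ is a chart.* Varying $c$ with $(y,x)\in T$ fixed gives the tangent vector $(1,0,x)$. By (4), the map (10) is differentiable in $t$ at its center. Since $e=\|\hat e\|^{1/\varepsilon-1}\hat e$, the derivative of $e$ along the leaf is $\lesssim d^{1-\varepsilon}\omega^6/\Delta\le L$. We obtain tangent vectors $\tau_1,\dots,\tau_j$ such that $\tau_\nu$ has
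$$\dot c=0,\qquad \dot t=d\,\mathbf u_\nu,\qquad \|\dot y\|\le Ld,\qquad \|\dot\xi\|\le L,$$
where $\mathbf u_\nu$ is the $\nu$th unit vector.

The function $c$ is a submersion on $G'$ at $p$, so a tangent vector with $\dot c=0$ is tangent to the slice where $c$ is constant. By (6) and (8), it satisfies

$$\langle\dot\xi,\dot y\rangle\ge\varepsilon\|e\|^{\varepsilon-1}\|\nabla e\,\dot y\|^2-C\Delta^{\varepsilon-1}\|\dot y\|^2.\tag{11}$$

Suppose also that $\dot t=0$. For small $\kappa$, (11) gives $\langle\dot b,\dot z\rangle\gtrsim d^{\varepsilon-1}\|\dot z\|^2$, and thus $\|\dot z\|\le Ld\|\dot b\|$. Next apply (11) after adding $\pm\beta\tau_\nu$ to this vector, where $\beta>\|\dot b\|$. The only term containing $\dot a$ is $\pm\beta d\,\dot a_\nu$, so
$$\pm\beta d\,\dot a_\nu\ge-L\beta^2d.$$
Therefore $\|\dot a\|\le L\|\dot b\|$.

A general tangent vector reduces to this case by subtracting multiples of $(1,0,x)$ and the $\tau_\nu$. Hence R2 applies to the projection onto $(c,t/d,b)$. With $\zeta=(c,b)$, the quantities $e$ and $a$ are locally $C^m$ functions of $(t,\zeta)$, and at $p$,

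$$\|\partial_\zeta^\beta(e/d,a)\|\le L\qquad(|\beta|\le m).\tag{12}$$

*Step 2: derivatives in $t$.* Consider the tame set of points of $G'$, with $y\notin Z$ and $t\in U_i$, near which $G'$ is a $C^m$ graph over $(t,\zeta)$. Apply Proposition 2 to it with order $m+1$, $\pi=t$, and
$$f=\Big(\zeta,\ \|e\|^\varepsilon,\ \big(\partial_\zeta^\beta e/\|e\|,\ \partial_\zeta^\beta a\big)_{|\beta|\le m}\Big).$$
Discard the exceptional set. By (12), $p$ has a leaf of radius $\Delta/L$. The values of $t$ and $f$ determine a point continuously. Thus $p(t)\to p$ as $t\to t_0$, and the leaf lies in our local graph for $t$ close to $t_0$.

Put $J_\beta=\partial_\zeta^\beta(e/d,a)$, with $d$ held fixed. Along the leaf, $\zeta$ and $J_\beta$ have expansions to order $m$ whose coefficients of degree $k\ge1$ are at most $L\Delta^{-k}$. For the first component of $J_\beta$, this follows from
$$\frac{\partial_\zeta^\beta e}{d}=\frac{\partial_\zeta^\beta e}{\|e\|}\left(\frac{\|e\|^\varepsilon}{d^\varepsilon}\right)^{1/\varepsilon}.$$
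The expression in parentheses is $\asymp1$ at $p$, and a coefficient of degree $k$ involves at most $k$ differentiated factors. So the power in $L$ remains independent of $\varepsilon$.

Compare these expansions with the Taylor expansion of $J_\beta(t,\zeta)$. For $|\alpha|+|\beta|\le m$, the coefficient of $(t-t_0)^\alpha$ equals $\partial_t^\alpha J_\beta/\alpha!$ plus further terms. Each further term is a derivative $\partial_t^{\alpha'}J_{\beta'}$, with $|\alpha'|<|\alpha|$ and $|\alpha'|+|\beta'|\le m$, multiplied by coefficients of $\zeta$ of total degree $|\alpha|-|\alpha'|$. Induction on $|\alpha|$, starting from (12), gives
$$\|\partial_t^\alpha\partial_\zeta^\beta(e/d,a)\|\le L\Delta^{-|\alpha|}.$$
Since $z=\theta(t)+e$, $d\le\Delta$, and $\|\nabla^k\theta\|\lesssim\Delta^{1-k}$, parametrizing by $(t/\Delta,\zeta)$ proves the proposition. $\square$

### 3.4 Regularity Across the Sheets

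It remains to remove $d$ from the bound and to treat points over $Z\setminus Z'$. We do both by polynomial approximation, in the manner of Campanato [4].

**Proposition 7.** *There are $N'$ and $\varepsilon_0>0$, depending only on $n,m,N$, such that $(g',Z')$ is admissible of order $(m-1,N')$ whenever $\varepsilon\le\varepsilon_0$.*

*Proof.* Only H3 remains. Fix $p_0=(c_0,y_0,\xi_0)\in G'$ with $\Delta=\Delta(y_0)>0$. Now $L$ denotes a constant times a power of $\omega(p_0)\Delta^{-\varepsilon}$, again with the power depending only on $n,m,N$.

We use radii $s\le\rho$, where $1/\rho$ is a sufficiently large quantity of this form. The bounds $L$ in Steps 1–4 do not depend on $\rho$. We may therefore choose $\rho$ last, so that in those steps $Ls\le s^{1/2}$ and $Ls$ is smaller than any required constant.

*Step 1: a Lipschitz chart.* Write $y=y_0+\Delta v$. For $w=(c,u)$ with $c>0$, consider
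$$u\in cT(y)+\big[\nabla g'(y)+Av+N_{\{\|v\|\le1/2\}}(v)\big]+v.$$
The bracket is the subdifferential of a closed convex function of $v$. The point $0$ is interior to its domain and lies in the domain of the first term. By the sum theorem and Minty's theorem, there is a unique solution $v=Y(w)$.

If $x'$ is the element of $T$ used at $w'=(c',u')$, strong monotonicity gives
$$\|Y(w)-Y(w')\|\le\|u-u'\|+|c-c'|\,\|x'\|.$$
Apply this first at $w'=w_0=(c_0,\xi_0)$, where $Y(w_0)=0$. On the ball $\|w-w_0\|\le2\rho$, we get $\|Y\|<1/4$, so
$$p(w)=\big(c,\ y_0+\Delta Y(w),\ u-(A+1)Y(w)\big)\in G'.$$
At these points, $\omega\asymp\omega(p_0)$ and $\Delta(y)\asymp\Delta$. Hence $\|x'\|\lesssim\omega(p_0)^2$, and $Y$ has Lipschitz constant $\lesssim\omega(p_0)^2$ on this ball. Conversely, every point of $G'$ close to $p_0$ is $p(w)$ for $w=(c,\xi+(A+1)v)$.

We claim that, for each ball $\mathcal B$ of radius $s\le\rho$ contained in this ball, there is a polynomial $V$ of degree less than $m$ with

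$$\|Y-V\|\le Ls^{m-1/2}\quad\text{on }\mathcal B.\tag{13}$$

*Step 2: balls that stay away from $Z$.* Suppose $d>s^{2m}\Delta$ at every $p(w)$ with $w\in\mathcal B$. Proposition 6, the Lipschitz bound, and R2 show that $Y$ is $C^m$ there, with
$$\|\nabla^mY\|\lesssim(\omega d^{-\varepsilon})^{N_2}\le Ls^{-2m\varepsilon N_2}$$
for some $N_2=N_2(n,m,N)\ge1$. Set $\varepsilon_0=1/(4mN_2)$. Taylor's theorem then gives (13). This choice also ensures $s^{1/2}\le s^{2m\varepsilon}$.

*Step 3: approximate equations on the remaining balls.* Suppose instead that some $p(w_1)=(c_1,y_1,\xi_1)$, with $w_1\in\mathcal B$, has $d(y_1)\le s^{2m}\Delta$. Then $y_1$ is near a sheet $S_i$. Within distance $Ls\Delta$ of $y_1$, we have $\chi_i=1$ and $\|\nabla^k\theta\|\lesssim\Delta^{1-k}$.

Take the leaf (10) through $p(w_1)$. For $\|t-t_1\|\le Ls\Delta$, its $\hat e$-component satisfies
$$\big(\|e(\bar y(t))\|/\Delta\big)^\varepsilon\le Cs^{2m\varepsilon}+Ls\lesssim s^{2m\varepsilon}.$$
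Together with its other components, this gives

$$\|e(\bar y(t))\|\lesssim s^{2m}\Delta,\qquad \|\bar\xi(c,t)-\Pi(c,t)\|\le Ls^m.\tag{14}$$

Here $\Pi$ is a polynomial, affine in $c$, with $\Pi(c_1,t_1)=\xi_1$. Its derivatives in $(c,t/\Delta)$ are bounded by $L$ in the region considered.

Let $(c,y,\xi)=p(w)$, with $w\in\mathcal B$ and $y=(t,z)$. Then $\|e(y)\|\le Ls\Delta$ and $\|\xi-\bar\xi(c,t)\|\le Ls$. We first show that

$$\|e(y)\|\lesssim s^{2m}\Delta.\tag{15}$$

Put $e=e(y)$ and $\bar e=e(\bar y(t))$, so that $y-\bar y(t)=(0,e-\bar e)$. If $\|e\|\le2\|\bar e\|$, use (14). Otherwise (8) gives
$$Ls\|e-\bar e\|\ge\big(\varepsilon\|e\|^{\varepsilon-1}-A\Delta^{\varepsilon-1}\big)\|e-\bar e\|^2\gtrsim\|e\|^\varepsilon\|e-\bar e\|.$$
Thus $(\|e\|/\Delta)^\varepsilon\le Ls\le s^{2m\varepsilon}$, proving (15).

Next let $\Theta(t)$ be the Jacobian of $t\mapsto(t,\theta(t))$, and take $t'=t\pm s^m\Delta\mathbf u_\nu$. By (14) and (15),
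$$\bar y(t')-y=\pm s^m\Delta\,\Theta(t)\mathbf u_\nu+O(s^{2m}\Delta).$$
Apply (8) to these two points, using $\|\bar\xi(c,t')-\xi\|\le Ls\le1$. We obtain
$$\pm\langle\bar\xi(c,t')-\xi,\Theta(t)\mathbf u_\nu\rangle\ge-Cs^m.$$
For both signs, $\|\bar\xi(c,t')-\Pi(c,t)\|\le Ls^m$. Hence $\|\Theta(t)^\top(\xi-\Pi(c,t))\|\le Ls^m$.

Substituting $y=y_0+\Delta v$ and $\xi=u-(A+1)v$, define
$$\Xi(w,v)=\big(e(y)/\Delta,\ \Theta(t)^\top(\xi-\Pi(c,t))\big)\in\mathbb R^n.$$
This map is $C^m$, with derivatives bounded by $L$, and we have proved

$$\|\Xi(w,Y(w))\|\le Ls^m\qquad(w\in\mathcal B).\tag{16}$$

*Step 4: solving the approximate equations.* Evaluate derivatives at $(\bar w,Y(\bar w))$, where $\bar w$ is the center of $\mathcal B$. In the variables $(c,y/\Delta,\xi)$, the partial Jacobian of $\Xi$ with respect to $(z/\Delta,a)$ is the identity. Therefore $\|\ell\,\nabla\Xi\|\gtrsim1$ for every unit row vector $\ell$.

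Compare (16) at $\bar w$ and $\bar w+s\dot w$, for a unit vector $\dot w$. Since $m\ge2$ and $Y$ is Lipschitz, there is $\dot v$ with $\|\dot v\|\le L$ and $\|\partial_w\Xi\,\dot w+\partial_v\Xi\,\dot v\|\le Ls$. Thus
$$\|\ell\,\partial_w\Xi\|\le L\|\ell\,\partial_v\Xi\|+Ls.$$
Combining the two estimates gives $\|(\partial_v\Xi)^{-1}\|\le L$.

Let $V$ be the Taylor polynomial of degree $m-1$, at $\bar w$, of the implicit solution of $\Xi(w,v)=\Xi(\bar w,Y(\bar w))$. Its coefficients are bounded by $L$, so Taylor's theorem gives $\|\Xi(w,V(w))\|\le Ls^m$ on $\mathcal B$. Both $V$ and $Y$ stay within $Ls$ of $Y(\bar w)$, and $\partial_v\Xi$ varies by at most $Ls$ in that region. It follows that
$$\|Y(w)-V(w)\|\le L\|\Xi(w,Y(w))-\Xi(w,V(w))\|\le Ls^m.$$
This completes the proof of (13).

*Step 5: differentiability.* For $\|w-w_0\|<\rho$, take the polynomials in (13) for the balls centered at $w$ with radii $\rho,\rho/2,\dots$. By equivalence of norms on polynomials, the $k$th derivatives at $w$ of consecutive polynomials differ by at most $Ls^{m-1/2-k}$. These bounds are summable for $k<m$.

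The polynomials therefore converge to a polynomial $V_w$, whose coefficients about $w$ are bounded by $L\rho^{-m}$, such that
$$\|Y(w')-V_w(w')\|\le L\|w'-w\|^{m-1/2}\qquad(\|w'-w\|\le\rho).$$
Comparing $V_w$ and $V_{w'}$ on a ball of radius $\|w-w'\|$ shows that the coefficients are continuous in $w$. By the converse of Taylor's theorem, $Y$ is $C^{m-1}$, with derivatives bounded by $L\rho^{-m}$. This bound is again of the form $L$. In the scaled variables, $p(w)$ has a bounded linear left inverse, so it is the parametrization required in H3. $\square$

### 3.5 The Smoothing Theorem

The induction now gives the main result.

**Theorem 1.** *For all integers $n,r\ge1$ there is $\varepsilon>0$ with the following property. For every tame maximal monotone operator $T$ on $\mathbb R^n$, there is a tame $C^1$ function $g$, with bounded and $\varepsilon$-Hölder gradient, such that for each $\eta\in(0,1]$:*

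*(i) The function $h(y)=\frac12\|y\|^2+\eta g(y)$ is strongly convex with modulus $1/2$.*

*(ii) The map $R(c,w)=(\nabla h+cT)^{-1}(w)$ is single-valued and $C^r$ on $(0,\infty)\times\mathbb R^n$.*

*One function $g$ can be chosen for any finite collection of such operators.*

*Proof.* Start with Proposition 4 and $m=r+n$. At most $n$ applications of Proposition 7 make $Z$ empty. The successive exponents $N$ and thresholds $\varepsilon_0$ depend only on $n$ and $r$, so $\varepsilon$ can be fixed in advance.

At the end, $G(g)$ is a $C^r$ manifold and $g+C\|y\|^2$ is convex. Multiplying $g$ by a positive constant changes $G(g)$ by a linear isomorphism. We may therefore assume that $g+\frac14\|y\|^2$ is convex, which gives (i).

The operator $\nabla h+cT$ is maximal and strongly monotone. Thus $R$ is everywhere defined and single-valued, and it is locally Lipschitz by the argument of Step 1 above. Its graph is the image of $G(g)$ under
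$$(c,y,\xi)\mapsto(\eta c,\ y+\eta\xi,\ y).$$
A $C^r$ manifold that is a locally Lipschitz graph has no nonzero vertical tangent vectors. The inverse function theorem now gives (ii).

For finitely many operators, take the union of their exceptional sets at each stage. $\square$

Since $R(c,w)=(I+cT)^{-1}(w-\eta\nabla g(R(c,w)))$, the smooth resolvent differs from the classical one by at most $\eta\sup\|\nabla g\|$, for all $c$ and $w$.

The theorem also gives Moreau-type envelopes of any finite order. For a tame closed proper convex function $\varphi$, apply it to $\partial\varphi^*$ and to the zero operator. Then $h^*$ is strictly convex and $C^{r+1}$, and for every $c>0$ the envelope
$$x\mapsto\min_u\{\varphi(u)+c^{-1}h^*(c(x-u))\}$$
is $C^{r+1}$, because its gradient is $R(c,cx)$.

## 4 Primal-Dual Application to Monotone Inclusions

Let $B$ be tame and maximal monotone, and take $h$ and $R$ from Theorem 1 for $T=B^{-1}$. Let $F$ be monotone and $C^r$ on $\mathbb R^l$; it need not be tame. Given $(x^k,y^k)$, define
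$$P_k(x)=R(c_k,\nabla h(y^k)+c_kMx),\qquad \Phi_k(x)=x-x^k+c_k\big(F(x)+M^\top P_k(x)\big).$$
For a fixed $\sigma\in[0,1)$, choose $\tilde x^k$ and update according to

$$\|\Phi_k(\tilde x^k)\|\le\sigma\|\tilde x^k-x^k\|,\qquad x^{k+1}=\tilde x^k-\Phi_k(\tilde x^k),\qquad y^{k+1}=P_k(\tilde x^k).\tag{17}$$

For $\sigma=0$ this is the proximal method of multipliers of [10], with our kernel. The relative error test, the correction of $x$, and the convergence argument are due to Solodov and Svaiter [24]. Theorem 1 supplies the smoothness.

**Theorem 2.** *Under these assumptions, suppose that (2) has a solution and $\inf_kc_k>0$. Then, from any starting point:*

*(i) Each $\Phi_k$ is $C^r$, satisfies $\langle\nabla\Phi_k(x)v,v\rangle\ge\|v\|^2$, and has a unique zero.*

*(ii) The sequence $(x^k,y^k)$ converges to a solution of (2).*

*(iii) If $\sigma>0$ and $\sup_kc_k<\infty$, then for all large $k$ the single Newton step $x^k-\nabla\Phi_k(x^k)^{-1}\Phi_k(x^k)$ passes the test in (17).*

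*Proof.* Part (i) follows from Theorem 1 and the monotonicity of $F$ and $R(c_k,\cdot)$.

The operator $T_{\rm PD}(x,y)=\{F(x)+M^\top y\}\times(T(y)-Mx)$ is maximal monotone [10, Proposition 2]. By (17),

$$q^k=c_k^{-1}\big(x^k-x^{k+1},\ \nabla h(y^k)-\nabla h(y^{k+1})\big)\in T_{\rm PD}(\tilde x^k,y^{k+1}).\tag{18}$$

For a solution $(x^*,y^*)$, put
$$V_k=\tfrac12\|x^k-x^*\|^2+D_h(y^*,y^k),$$
where $D_h(y,y')=h(y)-h(y')-\langle\nabla h(y'),y-y'\rangle$. Expanding $\langle q^k,(\tilde x^k-x^*,y^{k+1}-y^*)\rangle\ge0$ gives

$$\begin{aligned}V_k-V_{k+1}&\ge\tfrac12\|\tilde x^k-x^k\|^2-\tfrac12\|\tilde x^k-x^{k+1}\|^2+D_h(y^{k+1},y^k)\\&\ge\tfrac{1-\sigma^2}2\|\tilde x^k-x^k\|^2+\tfrac14\|y^{k+1}-y^k\|^2.\end{aligned}\tag{19}$$

Thus the iterates are bounded, the differences in (19) tend to zero, and $q^k\to0$. Every cluster point solves (2), since $T_{\rm PD}$ is closed. Taking a cluster point as $(x^*,y^*)$ makes the decreasing sequence $V_k$ tend to zero. This proves (ii).

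If $c_k$ is bounded, the Jacobians $\nabla\Phi_k$ are uniformly bounded and equicontinuous near $x^*$, because they come from the fixed maps $F$ and $R$ on compact sets. Hence $\|\Phi_k(x^k)\|\lesssim\|\tilde x^k-x^k\|\to0$. The Newton increment $p^k$ has norm at most $\|\Phi_k(x^k)\|$, and equicontinuity gives $\Phi_k(x^k+p^k)=o(\|p^k\|)$. This proves (iii). $\square$

Neither uniqueness nor strict complementarity is needed. Infinite curvature of $h$ could, however, slow the outer iteration. The next result shows that an estimate of the classical form [22] holds for almost every perturbation. It uses Sard's theorem as in the genericity results of [2].

**Theorem 3.** *Fix $F,M,B,h$ as above. For almost every $(v_1,v_2)\in\mathbb R^l\times\mathbb R^n$, the following holds when $F(x)$ and $Mx$ are replaced by $F(x)-v_1$ and $Mx+v_2$ in (2) and in the method. If (2) is solvable, its solution is unique, and there is $\Gamma$ such that every run with $\inf_kc_k>0$ satisfies, for all large $k$,*
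$$V_{k+1}\le\frac{\gamma_k}{1+\gamma_k}V_k,\qquad \gamma_k=\Gamma\,\frac{\sigma^2+c_k^{-2}}{1-\sigma^2}.$$

*Proof.* Partition $\mathbb R^n$ into $C^1$ cells on which the restriction of $\nabla h$ is $C^1$. Partition the graph $T$, which has dimension $n$, into $C^1$ cells that each project into one of them. Let $T_0$ be the union of the cells of $T$ of dimension less than $n$ and the frontiers of all its cells. Define
$$\Psi(x,y,s)=(F(x)+M^\top y,\ s-Mx).$$
The image $\Psi(\mathbb R^l\times T_0)$ has measure zero. By Sard's theorem in equal dimensions, so do the critical values of $\Psi$ on the product of $\mathbb R^l$ with each $n$-dimensional cell. Take $(v_1,v_2)$ outside these sets.

At a solution, $\Psi$ is then a local diffeomorphism from $\mathbb R^l\times T$ to $\mathbb R^{l+n}$. The solution is isolated, hence unique, since the solution set is convex. By the convergence argument of Theorem 2 and by (18), for large $k$,
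$$\|\tilde x^k-x^*\|+\|y^{k+1}-y^*\|\lesssim\|q^k\|.$$
The points $y^k$ eventually lie in the same cell as $y^*$, and $\nabla h$ is Lipschitz on that cell near $y^*$. Consequently
$$D_h(y^*,y^{k+1})\le\langle\nabla h(y^{k+1})-\nabla h(y^*),y^{k+1}-y^*\rangle\lesssim\|q^k\|^2$$
and $c_k\|q^k\|\lesssim\|\tilde x^k-x^k\|+\|y^{k+1}-y^k\|$. Using (17) and (19), we obtain
$$V_{k+1}\lesssim\sigma^2\|\tilde x^k-x^k\|^2+\|q^k\|^2\lesssim\frac{\sigma^2+c_k^{-2}}{1-\sigma^2}(V_k-V_{k+1}).$$
Rearranging proves the estimate. $\square$

The method retains the smoothness and convergence properties of the box-constrained method in [10], but not its closed formula. Evaluating $R$ means solving a strongly monotone inclusion involving $B$ and $h$. We have not bounded the cost of that evaluation or of constructing $h$, and the exponent $\varepsilon$ produced by the proof is very small.

## 5 Limits of Smoothing

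The tameness assumption cannot be omitted, even for variational inequalities, $r=1$, and a single penalty parameter.

**Theorem 4.** *Let $n\ge2$. Outside a meager set in the Hausdorff metric, every nonempty compact convex set $\mathcal C\subset\mathbb R^n$ has the following property. There are no $c>0$ and differentiable convex function $h$, on a nonempty open convex set, for which $(\nabla h+cN_{\mathcal C}^{-1})^{-1}$ is the restriction of a $C^1$ map on an open set.*

*Proof.* We have $N_{\mathcal C}^{-1}=\partial\sigma_{\mathcal C}$, where $\sigma_{\mathcal C}$ is the support function. Suppose such a $C^1$ map $R$ exists, and put $f=h+c\sigma_{\mathcal C}$.

By Sard's theorem, the domain of $h$ contains a regular value $y$ of $R$. The nonempty convex set $\partial f(y)$ lies in the discrete set $R^{-1}(y)$, so it is a singleton. By upper semicontinuity, $\partial f$ agrees near $y$ with a local inverse of $R$. Thus $f$ is $C^2$ there.

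Second differences of $h$ are nonnegative. Hence, for some rational point $y'$ and positive integer $k$,

$$\sigma_{\mathcal C}(y'+v)+\sigma_{\mathcal C}(y'-v)-2\sigma_{\mathcal C}(y')\le k\|v\|^2\qquad(\|v\|\le1/k).\tag{20}$$

For fixed $y'$ and $k$, the sets satisfying (20) form a closed family. This family has empty interior: adding an arbitrarily short segment $[-a,a]$, with $0\ne a\perp y'$, adds $2|\langle a,v\rangle|$ to the nonnegative left side. The union of these countably many families is meager. $\square$

Theorem 4 concerns the formulation $M=I$, $B=N_{\mathcal C}$. It does not exclude reformulations with additional variables.

The dependence of the kernel on $r$ is also necessary in the semialgebraic case. Let $T=N_{[0,\infty)}$, and let $h$ be strongly convex and $C^1$ on $\mathbb R$. Then $R(c,w)=0$ for $w\le h'(0)$, while $R(c,h'(y))=y$ for $y>0$. If $R$ is $C^r$, it follows that
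$$y=o\big((h'(y)-h'(0))^r\big)\qquad(y\downarrow0).$$
Thus $h'$ is not Hölder continuous with exponent $1/r$ at zero, and the exponent in Theorem 1 must tend to zero as $r$ grows. Every continuous semialgebraic function is locally Hölder with some positive exponent, so no semialgebraic kernel of this kind makes $R$ infinitely differentiable.
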